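\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\blk}[1]{\langle #1\rangle}
\newcommand{\bidirec}[2]{\textsf{Send}(#1)\parallel\textsf{Recv}(#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Asymptotically Optimal One-ported Scan Algorithms\\ for Short and Long Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A scan computes the element-wise prefix sums of $m$-element vectors
  held by $p$ ranked processors. In a one-ported message-passing
  system, pipelined trees do this with logarithmic latency but
  transfer the vector twice, whereas a linear pipeline transfers it
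  once but has linear latency. We determine the best possible
  trade-off, up to lower order terms, in two standard, round-based
  cost models.

  If a round with messages of at most $\ell$ elements costs
  $\alpha+\beta\ell$, and block sizes need not be rounded, the optimal
  time as $p\to\infty$ is $\beta m+(1+o(1))(\alpha\log_2p+\Psi)$. Here
  $\Psi=\beta m$ for $\beta m\leq\alpha p$, and
  $\Psi=2\sqrt{\alpha p\beta m}-\alpha p$ otherwise. If vectors
  consist of $n$ blocks and a message holds one block, the optimal
  number of rounds is $n+\Lambda+O(\Lambda^{3/4})$ with
  $\Lambda=\max(\ceil{\log_2p},np/(n+p))$, and the error is $O(1)$ for
  $n=\Omega(p)$. For example, $p$ blocks take $3p/2+O(1)$ rounds, where
  trees and pipeline both need about $2p$.

  The algorithms work for every associative operator. The lower bounds
  hold for every non-trivial finite group, such as bitwise exclusive
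  or, and for all deterministic algorithms with an input-independent
  communication schedule, however the messages are encoded. They rest
  on an information-theoretic counterpart of Snir's size-depth
  trade-off for prefix circuits.
\end{abstract}

\section{Introduction}

Prefix sums are among the basic collective operations of distributed
memory computing. Processors $r$, $0\leq r<p$, hold vectors $V_r$ of
$m$ elements, and an associative operator $\oplus$, not necessarily
commutative, is applied element by element. There are two variants,
known in MPI~\cite{MPI} as \textsf{MPI\_Exscan} and \textsf{MPI\_Scan}:
\begin{itemize}
\item In the exclusive scan, processor $r>0$ must obtain
  $W_r=V_0\oplus\cdots\oplus V_{r-1}$.
\item In the inclusive scan, processor $r$ must obtain
  $V_0\oplus\cdots\oplus V_r$.
\end{itemize}
We charge for communication only, so an exclusive scan also yields the
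inclusive one. Throughout, $p\geq2$ and $q=\ceil{\log_2p}$.

The system is fully connected and \emph{one-ported}: in a
communication round, each processor can send one message and receive
one message. Algorithms are deterministic, and the schedule (who sends
how much to whom in which round) does not depend on the input
values. In the \emph{linear cost model}, a round whose largest message
has $\ell$ elements takes time $\alpha+\beta\ell$. If the largest
message of round $t$ has $b_tm$ elements, we call $v=\sum_tb_t$ the
\emph{volume} of the algorithm. With $\mu=\beta m$, an algorithm with
$T$ rounds then takes time $\alpha T+\mu v$. In the \emph{block
model}, vectors consist of $n$ equal blocks, no message is larger than
a block, and we count rounds.

For very short vectors, the straight doubling
algorithm~\cite{KoggeStone,HillisSteele} solves the inclusive problem
in the optimal $q$ rounds, with volume $q$. Tr\"aff~\cite{Traff26}
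gives $q$-round algorithms for the exclusive problem that economize on
applications of $\oplus$, and refers to pipelined trees for long
vectors. Such algorithms take $O(n+\log p)$
rounds~\cite{MayrPlaxton,SandersTraff}. The best we know of is the
two-tree algorithm of Sanders, Speck and Tr\"aff~\cite{TwoTree} with
$2n+O(\log p)$ rounds, and thus volume about $2$. The linear pipeline,
in which processor $r$ forwards its inclusive prefix sums block by
block to processor $r+1$, takes $n+p-2$ rounds. Its volume tends to
$1$, but only when there are many more rounds than
processors. Yang~\cite{Yang} shows that serial computations of this
kind are bandwidth optimal on general networks when latency is
ignored, and names latency as a next step.

For broadcast, there is no such conflict: $n-1+q$ rounds are necessary
and sufficient~\cite{BarNoy,TraffRipke}. We are not aware of a
stronger lower bound for the communication time of a
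scan. Snir~\cite{Snir} proved that a prefix circuit with $p$ inputs
and depth $T$ has at least $2p-2-T$ gates. This suggests that the
factor two is needed, but it counts applications of $\oplus$. It does
not cover algorithms that use inverses, or that mix different vector
elements in one message. Such coding is what makes lower bounds for
collective operations difficult, see~\cite{ZhouSun} for the all-reduce
operation.

In this paper, we determine the cost of scans in both models up to
lower order terms. Our lower bounds hold whenever $\oplus$ is the
operation of a non-trivial finite group, and they allow arbitrary
message contents. Our algorithms use associativity only.

We first show that a $T$-round scan communicates at least $(2p-2-T)m$
elements in total. A refinement gives the lower bound in
\[
  v\geq1+\frac{p-3}{p+T+1}
  \qquad\text{and}\qquad
  v=1+\frac{p-2}{p+T-2q}\quad ,
\]
and a simple circulant graph algorithm attains the value on the right
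for any $T\geq2q$. Here and in all upper bounds, we assume as usual
that the number of blocks used divides $m$; otherwise the vectors must
be padded. It follows that the optimal time in the linear cost model
is
\begin{equation}
  \label{eq:psi}
  \mu+(1+o(1))(\alpha q+\Psi),\qquad
  \Psi=\min_{y\geq0}\Bigl(\alpha y+\frac{\mu p}{p+y}\Bigr)=
  \begin{cases}
    \mu & \text{if $\mu\leq\alpha p$}\\
    2\sqrt{\alpha p\mu}-\alpha p & \text{if $\mu\geq\alpha p$,}
  \end{cases}
\end{equation}
as $p\to\infty$, uniformly in $\alpha$ and $\mu$
(Theorem~\ref{thm:linear}). The factor two is thus unavoidable up to
$\mu=\alpha p$. Beyond this point, the new algorithm is faster than
the best tuned linear pipeline by about $2\alpha p$.

We then show that the optimal number of rounds in the block model is
\[
  n+\Lambda+O(\Lambda^{3/4}),\qquad
  \Lambda=\max\Bigl(q,\frac{np}{n+p}\Bigr)\quad ,
\]
with error $O(1)$ for $n=\Omega(p)$ (Theorem~\ref{thm:block}). To
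leading order, a scan is therefore as fast as a broadcast up to $n=q$,
and takes $2n$ rounds for $q\leq n=o(p)$. For $n=\Theta(p)$, both
trees and pipeline are a constant factor away from optimal.

\section{A Lower Bound for Scan Algorithms}
\label{sec:lower}

In this section, $\oplus$ is the operation of a finite group $G$ with
$|G|\geq2$. A processor can then remove its own input from an
inclusive result, so it suffices to treat the exclusive scan. A
message of $\ell$ elements may be any function, with at most
$|G|^\ell$ values, of the sender's input and of the messages it
received in earlier rounds.

A processor has to disclose its input, and it has to learn its
result. In a tree algorithm, these are separate messages. In the
linear pipeline, each message serves both purposes. We show that in
one round, at most one vector's worth of information can serve both
purposes, no matter how many processors take part. The tools are the
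usual ones of multi-party information complexity, see for
instance~\cite{Kerenidis}.

Let the inputs be independent and uniform on $G^m$, and let $W_0$ be
the neutral vector. We measure sizes in multiples of $m$, and
entropies in multiples of $m\log|G|$. The entropy of a message is then
at most its size. Order the messages by round and, within a round, by
\emph{decreasing} rank of the sender. Let $\Pi_M$ be the sequence of
messages before $M$, and let $\Pi_t$ be the messages of the first $t$
rounds. Once the messages before $M$ are fixed, $M$ is a function of
its sender's input alone. The inputs that produce given values for an
initial part of the sequence therefore form a product set. Hence
\begin{equation}
  \label{eq:indep}
  \text{the inputs are independent conditioned on any $\Pi_M$ or $\Pi_t$.}
\end{equation}
We define $h_t(r)=H(W_r\mid\Pi_t)$, which lies between $0$ and
$1$. Since $W_r$ does not involve $V_r$, we also have
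$h_t(r)=H(W_r\mid\Pi_t,V_r)$ by~\eqref{eq:indep}.

\begin{proposition}
  \label{prop:snir}
  Consider a $T$-round scan over $G$, with any number of messages per
  processor and round. The total size $C$ of its messages satisfies
  \[
    C\;\geq\;2(p-1)-\sum_{t=1}^T\bigl(h_{t-1}(p-1)-h_t(1)\bigr)
    \;\geq\;2p-2-T\quad .
  \]
\end{proposition}

\begin{proof}
  The algorithm is correct, so $h_T(r)=0$ for all $r$. Thus $\Pi_T$
  determines $W_1,\ldots,W_{p-1}$, and with them
  $V_0,\ldots,V_{p-2}$. By the chain rule,
  \begin{equation}
    \label{eq:transcript}
    \sum_MH(M\mid\Pi_M)=H(\Pi_T)\geq p-1\quad .
  \end{equation}
  Let $Y_r$ be the messages received by processor $r$. As $W_r$ is a
  function of $Y_r$ and $V_r$,
  \begin{align*}
    H(Y_r)\geq H(Y_r\mid V_r)
    &=H(W_r\mid V_r)+H(Y_r\mid V_r,W_r)\\
    &\geq H(W_r\mid V_r)+\sum_{M\text{ to }r}H(M\mid\Pi_M,V_r,W_r)\quad .
  \end{align*}
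  The first term is $1$ for $r>0$. Given $\Pi_M$, the pair $(M,W_r)$
  is a function of inputs other than $V_r$. By~\eqref{eq:indep}, we
  can drop $V_r$ from the condition, and the term for $M$ equals
  $H(M\mid\Pi_M)-I(M;W_r\mid\Pi_M)$. Let $r(M)$ be the receiver of
  $M$. Summing over $r$ and using~\eqref{eq:transcript} gives
  \begin{equation}
    \label{eq:double}
    C\geq2(p-1)-\sum_MI(M;W_{r(M)}\mid\Pi_M)\quad .
  \end{equation}

  Let $M$ go from $s$ to $r$. If $s>r$, its term
  in~\eqref{eq:double} vanishes by~\eqref{eq:indep}. If $s<r$, then
  $W_r=W_{s+1}\oplus Z$, where $Z$ is independent of $(M,W_{s+1})$
  given $\Pi_M$. In both cases, the term is at most
  $I(M;W_{s+1}\mid\Pi_M)$, and only senders $s\leq p-2$ contribute.

  Let $M_{t,s}$ be everything that $s$ sends in round $t$. By the
  chain rule and our choice of order, these messages contribute at
  most
  \[
    I(M_{t,s};W_{s+1}\mid\Pi_{t-1},M_{t,s+1},\ldots,M_{t,p-1})
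    =I(M_{t,s};W_{s+1}\mid\Pi_{t-1})\quad .
  \]
  Equality holds because, given $\Pi_{t-1}$, the dropped messages are
  functions of $V_{s+1},\ldots,V_{p-1}$, while $M_{t,s}$ and $W_{s+1}$
  are functions of $V_0,\ldots,V_s$. For $s\geq1$, the right hand side
  is at most
  \[
    I(V_s;W_{s+1}\mid\Pi_{t-1})
    =h_{t-1}(s+1)-H(W_s\oplus V_s\mid\Pi_{t-1},V_s)
    =h_{t-1}(s+1)-h_{t-1}(s)\quad .
  \]
  For $s=0$, the other messages of the round are independent of $V_0$
  given $\Pi_{t-1}$, so
  \begin{equation}
    \label{eq:first}
    I(M_{t,0};W_1\mid\Pi_{t-1})=h_{t-1}(1)-h_t(1)\quad .
  \end{equation}
  The sum over $s$ telescopes, and round $t$ contributes at most
  $h_{t-1}(p-1)-h_t(1)\leq1$ to the sum in~\eqref{eq:double}.
\end{proof}

The quantity $h_{t-1}(p-1)-h_t(1)$ can be read as the part of the
vector that has left the first processor and has not yet reached the
last. In a fast one-ported algorithm, this part is small.

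\begin{proposition}
  \label{prop:lower}
  A one-ported, $T$-round scan over $G$ has $T\geq q$ and volume
  \[
    v\geq1+\frac{p-3}{p+T+1}\quad .
  \]
  In the block model with $n$ blocks, it has
  $T\geq n+\max\bigl(q-1,\frac{n(p-3)}{n+p}\bigr)$.
\end{proposition}

\begin{proof}
  With all inputs but $V_0$ neutral, a scan is a broadcast of
  $V_0$. The number of processors reached by a chain of messages from
  processor $0$ at most doubles per round. After $q-1$ rounds, some
  processor has therefore received nothing that depends on $V_0$. This
  gives $T\geq q$, and $T\geq q-1+n$ in the block model.

  Return to uniform inputs. Processor $p-1$ must learn $W_{p-1}$ from
  the messages still to come, and the left hand side
  of~\eqref{eq:first} is at most $b_t$. Since $h_0(1)=1$, we get
  \begin{equation}
    \label{eq:ends}
    h_{t-1}(p-1)\leq\sum_{u\geq t}b_u
    \qquad\text{and}\qquad
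    h_t(1)\geq1-\sum_{u\leq t}b_u\quad .
  \end{equation}
  The difference is at most $v-1+b_t$. There are at most $p$ messages
  per round, so $C\leq pv$, and Proposition~\ref{prop:snir} yields
  $pv\geq2(p-1)-T(v-1)-v$. This rearranges to the volume bound.

  In the block model, $b_t\leq1/n$ and $T\geq n$. We
  combine~\eqref{eq:ends} with $0\leq h_t(r)\leq1$ to get
  \[
    \sum_{t=1}^Th_{t-1}(p-1)\leq\sum_{i=1}^T\min(1,i/n)=T-\frac{n-1}{2},
    \qquad
    \sum_{t=1}^Th_t(1)\geq\sum_{t=1}^n(1-t/n)=\frac{n-1}{2}\quad .
  \]
  Thus $pT/n\geq C\geq2(p-1)-(T-n+1)$, that is,
  $T(n+p)\geq n(n+2p-3)$.
\end{proof}

For $\mu=o(\alpha p)$, the factor two is not caused by the
synchronization into rounds.

\begin{corollary}
  \label{cor:async}
  Let a fixed schedule start messages at arbitrary times. Suppose a
  message of $\ell$ elements occupies the only receive port of its
  destination for time $\alpha+\beta\ell$, and depends only on
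  messages that have fully arrived when it starts. Then a scan over
  $G$ takes time $\tau\geq2\mu(p-1)/(p+\mu/\alpha)$.
\end{corollary}

\begin{proof}
  Assign the messages that start in $[(t-1)\alpha,t\alpha)$ to round
  $t$. Messages depend only on earlier rounds, and there are at most
  $\tau/\alpha$ rounds. Hence
  $p\tau\geq\mu C\geq\mu(2p-2-\tau/\alpha)$.
\end{proof}

\section{Scan Algorithms for the Linear Cost Model}
\label{sec:linear}

The linear pipeline spends about $p$ rounds on filling and as many on
draining. We keep only the $y$ rounds in between, in which the
pipeline is full, and use $n=p+y$ blocks. We write $V_r[j]$ and
$W_r[j]$ for block $j$, $0\leq j<n$. If each processor $r$ knows
$W_r[r+y]$, then $y$ pipeline rounds give it
$W_r[r+y-1],\ldots,W_r[r]$.

Two triangles of work are left. For each $i$, $0\leq i<p$, block $i+y$
must be scanned over the processors $r<i$, and block $i$ over the
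processors $r>i$. These two pieces fit together into one cyclic
sequence
\[
  V_{i+1}[i],\ldots,V_{p-1}[i],\;V_0[i+y],\ldots,V_{i-1}[i+y]\quad ,
\]
which we call \emph{column} $i$. It has one entry from every processor
other than $i$. All $p$ columns can be reduced at once on a circulant
graph, as in the reduce-scatter and all-gather algorithms
of~\cite{Bruck,TraffRS}. This up-sweep fills the pipeline. After the
pipeline rounds, a down-sweep over the same trees completes all
remaining results.

The two pieces of a column are kept apart by the operator of segmented
scans~\cite{Blelloch}. We \emph{mark} the column entries of processor
$0$, and set $a\circ b=b$ if $b$ is marked and $a\circ b=a\oplus b$
otherwise. The result is marked if one of the operands is. This
operator is associative. The marks depend only on ranks and indices,
so they need not be transmitted. Algorithm~\ref{alg:scan} gives the
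details, with the index sets
\[
  I_k=\{d\geq0:\text{$2^{k+1}$ divides $d$ and $d+2^k<p$}\},
  \qquad 0\leq k<q\quad .
\]

\begin{algorithm}
  \caption{Exclusive scan for processor $r$ with $y\geq0$ pipeline
    rounds and $n=p+y$ blocks. We write $V\blk{d}$ for
    $V[(r+y+d)\bmod n]$, and likewise for $W$. The empty sum is $\bot$,
    and on processor $0$ all of $W$ is $\bot$. In the pipeline rounds,
    communication with the non-existent processors $-1$ and $p$ is
    omitted.}
  \label{alg:scan}
  \begin{algorithmic}
    \Procedure{ExScan}{$V,W,\oplus,y$}
    \State $A[0]\gets\bot$, and $A[d]\gets V\blk{d}$ for $0<d<p$
    \For{$k=0,\ldots,q-1$} \Comment Up-sweep
    \State $s\gets2^k$
    \State $\bidirec{(A[d+s])_{d\in I_k},(r+s)\bmod p}{(R_k[d])_{d\in I_k},(r-s)\bmod p}$
    \State $A[d]\gets R_k[d]\circ A[d]$ for $d\in I_k$
    \EndFor
    \State \textbf{if} $r>0$ \textbf{then} $W\blk{0}\gets A[0]$
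    \For{$t=0,\ldots,y-1$} \Comment Full pipeline
    \State $\bidirec{W\blk{-t}\oplus V\blk{-t},r+1}{W\blk{-t-1},r-1}$
    \EndFor
    \State $E[0]\gets W\blk{-y}\oplus V\blk{-y}$
    \For{$k=q-1,\ldots,0$} \Comment Down-sweep
    \State $s\gets2^k$
    \State $\bidirec{(E[d])_{d\in I_k},(r-s)\bmod p}{(E[d+s])_{d\in I_k},(r+s)\bmod p}$
    \State $E[d]\gets E[d]\circ R_k[d]$ for $d\in I_k$
    \EndFor
    \State \textbf{if} $r>0$ \textbf{then} $W\blk{d}\gets E[d]$ for $0<d<p$
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:long}
  For any associative $\oplus$ and any $y\geq0$ such that $p+y$
  divides $m$, Algorithm~\ref{alg:scan} computes the exclusive scan in
  $2q+y$ rounds with volume $1+\frac{p-2}{p+y}$. Each processor
  applies $\oplus$ to at most $2(p-1)+y$ pairs of blocks.
\end{proposition}

\begin{proof}
  Fix a column $i$. In this proof, $A[d]$, $R_k[d]$ and $E[d]$ denote
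  the variables of processor $r=(i-d)\bmod p$. Every message entry
  passes between such variables. Let $X_d$ be the initial value of
  $A[d]$. For $d>0$, it is $V_r[i+y]$ if $r<i$ and $V_r[i]$ if
  $r>i$. So $X_{p-1},\ldots,X_1$ is column $i$. Put $X_d=\bot$ for
  $d\geq p$.

  By induction, after up-sweep round $k$ and for $d$ divisible by
  $2^{k+1}$,
  \[
    A[d]=X_{d+2^{k+1}-1}\circ\cdots\circ X_d\quad ,
  \]
  and $R_k[d]=X_{d+2^{k+1}-1}\circ\cdots\circ X_{d+2^k}$ for
  $d\in I_k$. In the end, $A[0]$ is the product of the column. For
  $i>0$, the mark cancels everything before $V_0[i+y]$, so
  $A[0]=W_i[i+y]$.

  In pipeline round $t$, processor $r$ sends its inclusive prefix sum
  of block $r+y-t$. This is the block that processor $r+1$ calls
  $\blk{-t-1}$. Afterwards, processor $i$ has $W_i[j]$ for
  $i\leq j\leq i+y$, and $E[0]$ is set to $Z=V_0[i]\oplus\cdots\oplus
  V_i[i]$.

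  Before down-sweep round $k$, and for $d$ divisible by $2^{k+1}$, we
  have the invariant
  \[
    E[d]=Z\circ X_{p-1}\circ\cdots\circ X_{d+2^{k+1}}\quad ,
  \]
  where the product of the $X$'s is empty if $d+2^{k+1}\geq p$. It
  holds for $k=q-1$. The round establishes the next invariant for
  $d+2^k$ by copying $E[d]$, and for $d$ by appending $R_k[d]$. If
  $d\notin I_k$, there is nothing to append. Finally,
  $E[d]=Z\circ X_{p-1}\circ\cdots\circ X_{d+1}$. For $r>i$, this is
  $W_r[i]$. For $0<r<i$, the product contains the mark and equals
  $W_r[i+y]$. All missing results are thus computed.

  Each of $1,\ldots,p-1$ is $d+2^k$ for exactly one $k$ and
  $d\in I_k$, so $\sum_k|I_k|=p-1$. The volume is therefore
  $(2(p-1)+y)/(p+y)$. The two sweeps apply $\oplus$ at most $p-2$ and
  $p-1$ times, since $A[0]$ starts out empty, and there are at most
  $y+1$ further applications.
\end{proof}

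Table~\ref{tab:volumes} compares the bounds for the largest system
used in~\cite{Traff26}.

\begin{table}
  \caption{Volume as a function of the number of rounds $T$ for
    $p=1152$, computed from the formulas and rounded. The linear
    pipeline needs $T\geq p-1$ and has volume $T/(T-p+2)$.}
  \label{tab:volumes}
  \begin{center}
    \begin{tabular}{lrrrrrr}
      \toprule
      $T$ & 22 & 500 & 1200 & 2300 & 5000 & 20000\\
      \midrule
      Lower bound & 1.978 & 1.695 & 1.488 & 1.333 & 1.187 & 1.054\\
      Algorithm~\ref{alg:scan} & 1.998 & 1.706 & 1.494 & 1.335 & 1.188 & 1.054\\
      Linear pipeline & -- & -- & 24.000 & 2.000 & 1.299 & 1.061\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

For short vectors, $2q$ rounds are too many. Here a known idea
suffices: halve the vector for a few rounds only, as is done for
all-reduce~\cite{Rabenseifner}. Each block follows a shifted copy of a
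prefix network of the Han-Carlson type~\cite{HanCarlson}.

\begin{proposition}
  \label{prop:short}
  For any associative $\oplus$ and any $k$, $0\leq k\leq q$, such that
  $2^k$ divides $m$, the exclusive scan can be computed in $q+k$
  rounds with volume $2+(q-k-2)2^{-k}$.
\end{proposition}

\begin{proof}
  Use $2^k$ blocks. The \emph{level} of processor $r$ for block $j$ is
  the largest $l\leq k$ such that $2^l$ divides $r-j$. In the rounds
  below, $r$ receives from $r-2^i$ if that processor exists, and
  prepends what it receives to its partial sums, which start as $V_r$.

  First, for $i=0,\ldots,q-1$, it receives the partial sums of the
  blocks for which its level is at least $\min(i+1,k)$. The sender has
  level at least $\min(i,k)$ for these blocks. By induction, the new
  partial sums cover the existing processors among
  $r-2^{i+1}+1,\ldots,r$. After these rounds, the partial sums of
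  level $k$ are inclusive prefix sums.

  Then, for $i=k-1,\ldots,0$, it receives the blocks for which its
  level is exactly $i$. The sender has a higher level, so by induction
  it holds the inclusive prefix sum, and afterwards so does $r$. The
  exclusive result is the sum of the received values alone. The volume
  is $2\sum_{i<k}2^{-(i+1)}+(q-k)2^{-k}$.
\end{proof}

\begin{theorem}
  \label{thm:linear}
  Let $p\geq3$, $\alpha,\mu>0$, and let $\Psi$ be as
  in~\eqref{eq:psi}. In the linear cost model, every scan over a
  non-trivial finite group takes time at least
  \[
    \mu+\alpha q+\frac{p-3}{p+q+1}\,\Psi\quad .
  \]
  For every associative operator, and provided the number of blocks
  used divides $m$, the exclusive scan can be computed in time at most
  $\mu+\Psi+\alpha(2q+1)$, and also in time at most
  \[
    \mu+\Bigl(1+O\Bigl(\frac{\log q}{q}\Bigr)\Bigr)(\alpha q+\Psi)\quad .
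  \]
\end{theorem}

\begin{proof}
  By Proposition~\ref{prop:lower}, we can write $T=q+y$ with
  $y\geq0$. As $p(p+q+y+1)\leq(p+q+1)(p+y)$, the time is at least
  \[
    \alpha q+\alpha y+\mu+\frac{p-3}{p+q+1}\cdot\frac{\mu p}{p+y}\quad ,
  \]
  which gives the lower bound. For the first upper bound, run
  Algorithm~\ref{alg:scan} with the minimizer
  $y=\max(0,\sqrt{\mu p/\alpha}-p)$ of~\eqref{eq:psi}, rounded up. If
  $\mu\geq\alpha p$, then $\Psi\geq\alpha p$, and the second upper
  bound follows from the first. Otherwise $\Psi=\mu$, and
  Proposition~\ref{prop:short} with $k=\min(q,\ceil{2\log_2q})$ takes
  time at most $\alpha(q+k)+\mu(2+1/q)$.
\end{proof}

\section{Scan Algorithms for a Fixed Block Size}
\label{sec:block}

Algorithm~\ref{alg:scan} relies on a few large messages. If these are
sent block by block, it is no faster than the linear pipeline. In the
block model, Proposition~\ref{prop:lower} suggests that each block
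should get from the first to the last processor in about
$\lambda=np/(n+p)$ rounds, and hence skip many processors.

For each block, we therefore divide the processors into about
$\lambda$ consecutive \emph{segments}, each with a \emph{leader}. The
other members send their input block to the leader (\emph{up
messages}). The leaders run a linear pipeline (\emph{spine messages}),
and return the results to the members (\emph{down messages}). For a
single block, this resembles the prefix circuits that meet Snir's
bound~\cite{Snir,Zhu}. The difficulty is to schedule all blocks
together so that almost no port is ever idle. We rotate the leaders
along Euler tours, and let the segment boundaries drift to even out
the load. Up and down messages that do not fit between the spine
messages are sent while the pipeline fills and drains.

\begin{proposition}
  \label{prop:many}
  For any associative $\oplus$, the exclusive scan of $n$ blocks can
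  be computed in $n+\frac{np}{n+p}+O\bigl((1+p/n)^3\bigr)$ rounds in
  the block model.
\end{proposition}

\begin{proof}
  Let $\theta=n/(n+p)$ and $L=\ceil{1/\theta}$, so that
  $\lambda=\theta p=(1-\theta)n$. For block $j$, $0\leq j<n$,
  processor $r$ belongs to segment number
  \[
    g_j(r)=\floor{\theta r+j/n}\quad .
  \]
  The segments $0,\ldots,g_j(p-1)$ are non-empty intervals of at most
  $L$ processors. Put $t_j(r)=c+j+g_j(r)$, with an offset $c$ to be
  fixed later. This is strictly increasing in $j$.

  \emph{Spine.} A leader $r$ for block $j$ receives the sum over all
  earlier segments, if any, in round $t_j(r)$. In round $t_j(r)+1$, it
  sends the sum that includes its own segment to the next leader, if
  any. The scan is correct if the up messages for block $j$ reach $r$
  by round $t_j(r)$, and the down messages leave $r$ after that round.

  \emph{Leaders and slots.} For a fixed segment number $g$, a
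  \emph{run} is a maximal interval of blocks for which segment $g$ has
  the same members. Each end of the segment moves monotonically by
  less than $L$, so there are at most $2L+1$ runs. A processor has at
  most two segment numbers and thus takes part in at most $4L+2$ runs.

  In a run with one member, that member leads. In a run with $k\geq2$
  members, identify the members with $\mathbb{Z}_k$. Let the leaders
  of successive blocks follow, repeatedly, an Euler tour of the
  complete directed graph on $\mathbb{Z}_k$ without loops. Suppose
  that blocks $j-1$ and $j$ of the run have leaders $u$ and $u+s$. For
  each $w\neq u$, we then reserve round $c+j+g$ for a message from $w$
  to $w+s$. We call this a \emph{slot} with index $j$ on the arc
  $(w,w+s)$.

  In round $t_j(r)$, processor $r$ can only be involved in slots with
  index $j$, in a spine receive for block $j$, and in a spine send for
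  block $j-1$. The slots avoid the sender $u$ and the receiver $u+s$,
  so spine messages and slots respect the one-port rule.

  \emph{Counting on one arc.} Fix an ordered pair $(x,z)$ of distinct
  processors. Give a block the weight $1/k$ if $x$ and $z$ are in the
  same segment, of size $k$, and weight $0$ otherwise. Let $F(j)$ be
  the total weight of the blocks up to $j$, and put $f_{xz}=F(n-1)$.

  One Euler tour covers $k(k-1)$ blocks, of total weight $k-1$. In it,
  each member leads $k-1$ times and each arc gets $k-1$ slots, except
  that the first block of a run has no slots. So $F(j)$ is within
  $\Delta=L(4L+2)$ of each of three counts: the up messages, the down
  messages, and the slots on $(x,z)$ with block or index at most
  $j$. Number the items of each kind in increasing order of $j$. It
  follows that:
  \begin{itemize}
  \item If up message $a+2\Delta$ exists and belongs to block $j$,
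    then slot $a$ exists and has index at most $j$.
  \item If slot $a+2\Delta+1$ exists and has index $j$, then down
    message $a$ exists and belongs to a block before $j$.
  \end{itemize}
  Let $e=\ceil{(1-x/p)f_{xz}}$. For $1\leq a\leq e$, send up message
  $a+2\Delta$, if it exists, in slot $a$. Use each slot
  $a>\max(e,2\Delta+1)$ for down message $a-2\Delta-1$. All these
  messages are on time. The numbers of up and down messages that are
  left on the arc are at most
  \begin{equation}
    \label{eq:left}
    \frac{x}{p}f_{xz}+2\Delta
    \qquad\text{and}\qquad
    \Bigl(1-\frac{x}{p}\Bigr)f_{xz}+4\Delta+2\quad ,
  \end{equation}
  respectively.

  \emph{Counting at one processor.} For $0\leq u<1$, let $k(u)$ be the
  number of points of $u+\theta\mathbb{Z}$ in $[0,1)$. These point
  sets, for $0\leq u<\theta$, partition $[0,1)$, and $1/k$ sums to $1$
  on each of them. Hence $\int_0^1du/k(u)=\theta$. Moreover,
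  $k(u)=\floor{u/\theta}+\ceil{(1-u)/\theta}$ has $O(L)$ jumps.

  The segment of $r$ for block $j$ has at most $k(u_j)$ members, where
  $u_j$ is the fractional part of $\theta r+j/n$. The $n$ points $u_j$
  are equally spaced, so $\sum_j1/k(u_j)\geq\theta n-O(L)$. Therefore,
  \[
    \sum_zf_{rz}=\sum_xf_{xr}\leq\sum_j\Bigl(1-\frac{1}{k(u_j)}\Bigr)
    \leq\lambda+O(L)\quad .
  \]
  Only arcs with $|x-z|<L$ carry messages. By~\eqref{eq:left},
  processor $r$ has at most $\theta r+O(L^3)$ up messages left to
  send, and at most that many to receive. For down messages, the bound
  is $\theta(p-r)+O(L^3)$.

  \emph{Filling and draining.} The edges of a bipartite multigraph can
  be properly colored with $1,2,\ldots$ so that no color exceeds the
  larger degree of its edge's two ends. Indeed, if $d$ is the maximum
  degree, K\"onig's edge coloring theorem gives a matching that covers
  all vertices of degree $d$. Give color $d$ to those of its edges
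  that meet such a vertex, remove them, and continue by induction.

  Apply this to the remaining up messages, and separately to the
  remaining down messages, as graphs between senders and
  receivers. The ends of an edge differ in rank by less than $L$. For
  an integer $c'=O(L^3)$, the colors at processor $r$ are thus at most
  $\theta r+c'$ and $\theta(p-r)+c'$, respectively. Set $c=c'+2$ and
  $T=2c+n+\ceil{\lambda}$. Send up messages of color $i$ in round $i$,
  and down messages of color $i$ in round $T+1-i$. At processor $r$,
  the former come before round $t_0(r)=c+\floor{\theta r}$. The latter
  come after round $c+n+\theta r+1\geq t_{n-1}(r)+1$. They are
  therefore on time, and do not collide with slots or spine messages.
\end{proof}

For few blocks, the segments become too long, and the aim is instead
$n+\max(n,q)$ rounds. We need an up-sweep, a doubling phase and a
down-sweep, and the doubling phase of some blocks must overlap with
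the sweeps of others. The doubling is therefore handed on from one
processor to the next, so that no processor falls far behind.

\begin{proposition}
  \label{prop:few}
  Let $K=n+q$ and $B=\ceil{\sqrt{K}}$, and assume $p\geq B^2$. For any
  associative $\oplus$, the exclusive scan of $n$ blocks can be
  computed in $n+\max(n,q)+O(\sqrt{K}\log K)$ rounds in the block
  model.
\end{proposition}

\begin{proof}
  Since $p\geq B^2$, the processors can be divided into consecutive
  \emph{cells} of size $B$ or $B+1$. Divide the blocks into
  $b=\ceil{n/B}$ \emph{batches} of at most $B$ blocks. In each cell,
  the $w$th processor is responsible for the $w$th block of every
  batch. A cell can then pass one partial sum per block of a batch to
  another cell in a single round.

  A cell has two tasks for batch $i$, $1\leq i\leq b$. In task $U_i$,
  the responsible processors collect the cell's inputs and compute the
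  cell sums. In task $D_i$, they know the sums over all earlier cells
  and return the results. Either task is an all-to-all exchange within
  the cell, and takes at most $B$ rounds.

  Let $e=\ceil{q/B}$. Divide the cells into consecutive \emph{groups}
  of $be$ cells, the last one possibly incomplete. Label the cells of
  each complete group $(i,u)$, with $1\leq i\leq b$ and
  $1\leq u\leq e$. The algorithm alternates between \emph{stages} of
  $B$ rounds and \emph{breaks}. Cell $(i,u)$ is \emph{on duty} in
  stage $i+1+u$ and in no other stage. With $g=\max(b,e+2)$, task
  $U_i$ is planned for stage $i$, and task $D_i$ for stage $g+i$. A
  cell postpones by one stage all tasks planned for its duty stage or
  later. No cell then has two things to do in one stage. Batch $i$
  proceeds as follows.
  \begin{enumerate}
  \item All cells have finished $U_i$ after stage $i+1$. In the
    following break, each group computes the exclusive scan of its
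    cell sums, by a shift and straight doubling. If the group is
    complete, its last cell sends the group sum to cell $(i,1)$.
  \item In stages $i+2,\ldots,i+e+1$, the complete groups run the
    straight doubling inclusive scan on their sums. This takes at most
    $q\leq eB$ rounds. The cells $(i,u)$ perform the $u$th portion of
    $B$ rounds. For $u<e$, they pass their partial sums to the cells
    $(i,u+1)$ in the next break.
  \item In the break after stage $i+e+1$, cell $(i,e)$ sends its
    result to the next group, if there is one, where it is
    broadcast. Every cell now knows the sum over all earlier cells, in
    time for $D_i$.
  \end{enumerate}
  The hand-overs of different batches in step~2 involve different
  cells and take one round together. A break thus consists of one scan
  and one broadcast per group, and three more rounds. As $be=O(K)$, it
  lasts $O(\log K)$ rounds. There are $b+g+1=O(\sqrt{K})$ stages, and
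  $(b+g+1)B\leq n+\max(n,q)+5B$.
\end{proof}

\begin{theorem}
  \label{thm:block}
  Let $p\geq2$, $n\geq1$ and $\Lambda=\max(q,np/(n+p))$. In the block
  model, every scan over a non-trivial finite group takes at least
  $n+\Lambda-3$ rounds. For every associative operator, the exclusive
  scan can be computed in $n+\Lambda+O(\Lambda^{3/4})$ rounds, and in
  $n+\Lambda+O(1)$ rounds if $n\geq\varepsilon p$ for a fixed
  $\varepsilon>0$.
\end{theorem}

\begin{proof}
  The lower bound follows from Proposition~\ref{prop:lower}, and the
  last claim from Proposition~\ref{prop:many}. For bounded $p$, the
  linear pipeline suffices. So let $p$ be large and $n<p$, which
  implies $n\leq2\Lambda$.

  If $n\geq p^{4/5}$, then $p/n\leq n^{1/4}$, and the error in
  Proposition~\ref{prop:many} is $O(n^{3/4})$. If $n<p^{4/5}$, then
  Proposition~\ref{prop:few} applies, with $K\leq3\Lambda$. In this
  case $n-\lambda\leq n^2/p\leq n^{3/4}$, and so
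  $\max(n,q)\leq\Lambda+n^{3/4}$.
\end{proof}

For $n\geq p^2$, Proposition~\ref{prop:lower} gives $T\geq n+p-3$,
because $n(p-3)/(n+p)>p-4$. In this range, the plain linear pipeline
is within one round of optimal.

\section{Summary}

We determined the communication cost of inclusive and exclusive scans
on one-ported systems up to lower order terms, both in the linear cost
model (without rounding of block sizes) and in the block model. The
lower bounds hold for finite groups and fixed schedules with arbitrary
message contents. They show that the doubled volume of tree algorithms
cannot be avoided with $o(p)$ rounds. The matching algorithms work for
all associative operators, and improve on both trees and the linear
pipeline when the number of rounds is proportional to
$p$. Algorithm~\ref{alg:scan} is simple enough to be a candidate for
MPI libraries, but we have not implemented or measured it.

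It remains open whether the error term in Theorem~\ref{thm:block} can
be reduced to $O(\log p)$ for all $n$. We also do not know the optimal
time without synchronized rounds, where Corollary~\ref{cor:async}
gives only a lower bound, or whether particular operators without
inverses, such as the maximum, admit faster algorithms through coding.

\end{document}
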